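# Strong Convergence and Oracle Complexity of a Hybrid Proximal Method for Convex Vector Optimization with a Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a weakly efficient point of a convex vector optimization problem on a Hilbert space that also solves a variational inequality. Ceng, Mordukhovich and Yao obtained weak convergence to such a point for monotone Lipschitz operators, assuming joint solvability, quasicompleteness and uniform semicontinuity. We give a different hybrid proximal method. For finitely many objectives it converges strongly whenever the operator is continuous and has a weakly efficient Minty solution. For continuous monotone operators, joint solvability is therefore enough. The same holds for objectives in a Banach space if the objective map is compact or quasicompleteness holds. With $m$ objectives and a Lipschitz operator, the method reaches residual $\varepsilon$ in $O(\varepsilon^{-(m+1)})$ operator evaluations and proximal steps. For every $m$, this order is optimal among deterministic methods in Hilbert space, already for monotone operators and linear objectives. Finally, we exhibit an infinite-dimensional objective space in which no Borel method converges under joint solvability alone.

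**Keywords** Vector optimization · Hybrid proximal methods · Variational inequalities · Strong convergence · Oracle complexity

## 1 Introduction and Overview

We begin with the known proximal methods for vector problems and the assumptions on which they rest, and then describe our results.

Let $\Omega$ be a closed convex subset of a Hilbert space $X$. Let $Y$ be a Banach space ordered by a closed, convex, pointed cone $C$ with nonempty interior. For a $C$-convex map $F$ and an operator $A:\Omega\to X$, consider the problem
$$\text{find } x\in VO(\Omega,F)\cap VI(\Omega,A). \tag{1}$$
Here $VO(\Omega,F)$ is the set of weakly efficient points of $F$ on $\Omega$, and $VI(\Omega,A)$ consists of the $x\in\Omega$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in\Omega$.

Bonnel, Iusem and Svaiter [1] introduced a proximal method for finding a point of $VO(\Omega,F)$. Ceng, Mordukhovich and Yao [2] combined it with the extragradient method in order to solve (1). Their main result [2, Theorem 3.1] gives weak convergence to a solution, provided that no iterate is already weakly efficient. It assumes that (1) is solvable, that $A$ is monotone and Lipschitz continuous, and that the relative errors are square summable. It has two further hypotheses.

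The first, *$C$-quasicompleteness*, is equivalent to the following condition on the starting point $x_0$.

**(A)** Every solution $u$ of (1) satisfies $F(u)\preceq_C F(x)$ for all $x\in\Omega$ with $F(x)\preceq_C F(x_0)$.

To get this form, apply the definition in [2] to the sequence $x_0,x,x,\dots$. Thus all objectives must have a common minimizer on the initial section. The second hypothesis, *$C^+$-uniform semicontinuity* (B), forces the positive linear scalarizations of $F$ to be weakly sequentially continuous. It excludes $F(x)=\|x\|^2$ on an infinite-dimensional space.

Later work treats efficient points and cones with empty interior [3], viscosity methods in finite dimensions [4], and inertial splitting for the vector problem alone [5]; see the survey [6]. Complexity bounds are available for finding some Pareto stationary point [7] and for approximating the whole Pareto front [8]. Problem (1) is also related to optimization over the efficient set [9] and to feasibility problems for finite unions of convex sets [10]. We know of no earlier result that gives convergence for (1) in Hilbert space from solvability alone, or that determines the complexity of (1) for several objectives. The main difficulty is that $VO(\Omega,F)$ is usually nonconvex.

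We prove the following under the standing assumptions of Sect. 2.

- **Convergence (Theorem 3.1).** Suppose that $A$ is continuous and has a weakly efficient Minty solution. For monotone $A$, this just says that (1) is solvable. Our method converges strongly to a solution of (1) if $\dim Y<\infty$, or if $F$ is a compact map, or if (A) holds. Assumption (B) and Lipschitz continuity are not needed, and the relative error may be any constant below one. Every problem covered by [2, Theorem 3.1] is included.
- **Complexity (Theorems 4.1 and 4.2).** If moreover $Y=\mathbb R^m$ and $A$ is Lipschitz continuous, the method needs $O(\varepsilon^{-(m+1)})$ evaluations of $A$ and proximal steps to reach residual $\varepsilon$. For every ordering cone, this order is optimal among deterministic methods in Hilbert space, even for monotone $A$ and linear $F$.
- **Limits (Theorem 5.1).** For general $Y$, assumption (A) cannot simply be deleted, whichever Borel method is used.

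A change of algorithm is unavoidable. The iterates in [2] stay in the initial section, which need not contain a solution (Example 3.2).

Several ingredients are borrowed. We use the scalarization of Pascoletti and Serafini [11] and its Moreau envelope, the half-spaces of Solodov and Tseng [12], and the error criterion of Solodov and Svaiter [13]. Projecting an anchor onto outer approximations goes back to Haugazeau; see [14, 15]. Accumulated cuts were used with Minty solutions in [16, 17], and subdivision of a parameter set is standard in global optimization. What we add is a rule for moving the anchors that forces convergence on a nonconvex solution set, together with the matching complexity bounds.

Section 2 collects the tools. Section 3 presents the method and the convergence theorem. Section 4 treats complexity, and Sect. 5 contains the impossibility result.

## 2 Problem Formulation and Preliminaries

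All spaces are real, and $Y\neq\{0\}$. We write $y\preceq_C y'$ if $y'-y\in C$, and $y\prec_C y'$ if $y'-y\in\operatorname{int}C$. The positive polar cone of $C$ is $C^+\subset Y^*$.

Throughout, $A:\Omega\to X$ is continuous, and $F:X\to Y\cup\{\infty_C\}$ is $C$-convex with $\Omega_F:=\Omega\cap\operatorname{dom}F\ne\emptyset$. As in [2], $F$ is *positively lower semicontinuous*: $\langle F(\cdot),z\rangle$ is lower semicontinuous for each $z\in C^+\setminus\{0\}$, where $\langle\infty_C,z\rangle=\infty$. A point $u\in\Omega_F$ is *weakly efficient* if no $x\in\Omega$ satisfies $F(x)\prec_C F(u)$.

The set of *Minty solutions* is
$$M(\Omega,A):=\{u\in\Omega\mid \langle Ay,y-u\rangle\ge0\ \text{for all }y\in\Omega\}.$$
By Minty's lemma, it is contained in $VI(\Omega,A)$, with equality if $A$ is monotone or pseudomonotone. The points of $VI(\Omega,A)$ are the zeros of the continuous map
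$$r(x):=x-P_\Omega(x-Ax).$$

Fix $e\in\operatorname{int}C$ and put
$$B:=\{z\in C^+\mid\langle e,z\rangle=1\},\qquad \beta:=\sup_{z\in B}\|z\|<\infty .$$
The set $B$ is nonempty, convex and weak* compact. We use the standard *linear scalarization*: a point is weakly efficient for a proper $C$-convex map $G$ on $\Omega$ if and only if it minimizes $\langle G(\cdot),z\rangle$ on $\Omega$ for some $z\in B$; see [2, Proposition 2.1].

**Definition 2.1** (Approximate Solutions) A point $x\in\Omega$ is an *$\varepsilon$-solution* of (1) if $\|r(x)\|\le\varepsilon$ and some weakly efficient point $p$ of $F+\frac12\|\cdot-x\|^2e$ on $\Omega$ satisfies $\|p-x\|\le\varepsilon$.

By linear scalarization, the $0$-solutions are exactly the solutions of (1).

Next fix $\mu\in\{0,1\}$, where $\mu=1$ is allowed only if $Y$ is the Euclidean space $\mathbb R^m$. Define
$$\phi(y):=\max_{z\in B}\Big\{\langle y,z\rangle-\frac\mu2\|z\|^2\Big\},\qquad 
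\omega(t):=\begin{cases}2\beta t,&\mu=0,\\ t^2/2,&\mu=1.\end{cases}$$
The function $\phi$ is convex, $\beta$-Lipschitz and nondecreasing for $\preceq_C$, and $\phi(y+te)=\phi(y)+t$ for $t\in\mathbb R$. For a *reference point* $q\in Y$, let
$$g_q(x):=\phi(F(x)-q)\quad\text{for }x\in\Omega_F,\qquad g_q(x):=\infty\quad\text{otherwise}.$$
This function is proper. It is convex and lower semicontinuous, being a supremum of such functions. Moreover,
$$|g_q(x)-g_{q'}(x)|\le\beta\|q-q'\|\quad\text{for }x\in\Omega_F. \tag{2}$$

**Proposition 2.2** (Scalarization by Reference Points)

(i) *Every minimizer of $g_q$ lies in $VO(\Omega,F)$. The minimizer of $g_q+\frac12\|\cdot-x\|^2$ is weakly efficient for $F+\frac12\|\cdot-x\|^2e$ on $\Omega$.*

(ii) *For each $u\in VO(\Omega,F)$ there is $z\in B$ such that $u$ minimizes $g_q$ for all $q\in F(u)-\mu z+\mathbb Re$.*

(iii) *If $u$ minimizes $g_{q'}$, then $g_q(u)\le\inf g_q+\omega(\|q-q'\|)$ for all $q\in Y$.*

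*Proof* (i) If $y\prec_C y'$, then $y\preceq_C y'-te$ for some $t>0$, so $\phi(y)<\phi(y')$. This and the identity $\phi(y+te)=\phi(y)+t$ give both claims.

(ii) Choose $z\in B$ such that $u$ minimizes $\langle F(\cdot),z\rangle$ on $\Omega$, and let $q=F(u)-\mu z$. For $x\in\Omega_F$,
$$g_q(x)\ge\langle F(x)-F(u),z\rangle+\tfrac\mu2\|z\|^2\ge\tfrac\mu2\|z\|^2=g_q(u).$$
Adding a multiple of $e$ to $q$ changes $g_q$ by a constant.

(iii) For $\mu=0$, use (2). For $\mu=1$, the function $\phi$ has the $1$-Lipschitz gradient $P_B$. Put $y=F(u)-q'$ and $z=\nabla\phi(y)$. For $x\in\Omega_F$ and $0<t\le1$,
$$\phi(y)\le g_{q'}(u+t(x-u))\le\phi\big(y+t(F(x)-F(u))\big).$$
Letting $t\downarrow0$ gives $\langle F(x)-F(u),z\rangle\ge0$. Convexity and then smoothness of $\phi$ yield
$$g_q(x)\ge\phi(y)+\langle q'-q,z\rangle\ge g_q(u)-\tfrac12\|q-q'\|^2.\qquad\square$$

For $x\in\Omega$, let $\lambda(x)$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
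$$\lambda\|Ax-Ay\|\le\tfrac12\|x-y\|,\qquad\text{where } y=P_\Omega(x-\lambda Ax). \tag{3}$$
With this $\lambda$ and $y$, set
$$d:=x-y-\lambda(Ax-Ay),\qquad H(x):=\{u\in X\mid\langle d,u-y\rangle\le0\}.$$

**Proposition 2.3** (Extragradient Cut) *The number $\lambda(x)$ exists, $M(\Omega,A)\subset H(x)$, and*
$$\operatorname{dist}(x,H(x))\ge\lambda(x)\|r(x)\|/3.$$
*If $\{x_n\}\subset\Omega$ converges strongly and $\inf_n\|r(x_n)\|>0$, then $\inf_n\lambda(x_n)>0$. If $A$ is $k$-Lipschitz continuous, then $\lambda(x)\ge\min\{1,1/(4k)\}$.*

*Proof* If $r(x)=0$, then $\lambda(x)=1$ and $H(x)=X$. Suppose that $r:=r(x)\ne0$. For $0<\lambda\le1$, put $y=P_\Omega(x-\lambda Ax)$ and $a=x-y$. The projection inequalities for the steps $\lambda$ and $1$ give $\langle a-\lambda r,a-r\rangle\le0$. Hence $(\|a\|-\lambda\|r\|)(\|a\|-\|r\|)\le0$. Together with nonexpansiveness of $P_\Omega$, this gives
$$\lambda\|r(x)\|\le\|x-y\|\le\lambda\|Ax\|.$$
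Thus (3) holds as soon as $\|Ax-Ay\|\le\frac12\|r(x)\|$, which is true for small $\lambda$.

Now let $x_n\to\bar x$ and $\|r(x_n)\|\ge\tau>0$. Take a ball around $\bar x$ on which $A$ oscillates by at most $\tau/2$. For large $n$, and for all $\lambda$ below a threshold independent of $n$, both $x_n$ and $P_\Omega(x_n-\lambda Ax_n)$ lie in this ball. So $\inf_n\lambda(x_n)>0$. In the Lipschitz case, (3) holds whenever $\lambda\le1/(2k)$.

For $u\in M(\Omega,A)$, adding $\langle x-\lambda Ax-y,u-y\rangle\le0$ and $\lambda\langle Ay,u-y\rangle\le0$ gives $u\in H(x)$. Finally, (3) implies $\langle d,x-y\rangle\ge\frac12\|x-y\|^2$ and $\|d\|\le\frac32\|x-y\|$. Hence $\operatorname{dist}(x,H(x))\ge\|x-y\|/3$. □

Fix $\sigma\in[0,1)$ and put $c:=(1-\sigma^2)/4$. An *approximate proximal step* for $g_q$ at $x$ is a triple $(\tilde x,v,\eta)\in\Omega_F\times X\times[0,\infty)$ with
$$v\in\partial_\eta g_q(\tilde x),\qquad\|v+\tilde x-x\|^2+2\eta\le\sigma^2\|\tilde x-x\|^2. \tag{4}$$
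The inclusion means that $g_q(u)\ge g_q(\tilde x)+\langle v,u-\tilde x\rangle-\eta$ for all $u$. If $p$ minimizes $g_q+\frac12\|\cdot-x\|^2$, then $(p,x-p,0)$ satisfies (4).

**Proposition 2.4** (Proximal Cut) *Let (4) hold, let $p$ be as above, and put $\rho=\|x-\tilde x\|$. Then $\|v\|\le2\rho$, $\eta\le\rho^2$ and $\|x-p\|\le2\rho$. For $\tau>0$, the set*
$$G:=\{u\in X\mid\langle v,u-\tilde x\rangle\le\eta+c\tau^2\} \tag{5}$$
*contains every $u$ with $g_q(u)\le\inf g_q+c\tau^2$. If $\rho>\tau$, then $\operatorname{dist}(x,G)\ge c\tau/2$.*

*Proof* Put $\theta=v+\tilde x-x$. The bounds on $v$ and $\eta$ are immediate from (4). Adding the subgradient inequalities at $p$ and $\tilde x$ gives $\|\tilde x-p\|^2\le\langle\theta,\tilde x-p\rangle+\eta$. Hence $\|\tilde x-p\|^2\le\|\theta\|^2+2\eta\le\rho^2$, and so $\|x-p\|\le2\rho$.

The inclusion in $G$ follows from $\langle v,u-\tilde x\rangle\le\eta+g_q(u)-g_q(\tilde x)$. Finally,
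$$\langle v,x-\tilde x\rangle-\eta=\tfrac12\big(\|v\|^2+\rho^2-\|\theta\|^2-2\eta\big)\ge2c\rho^2.$$
If $\rho>\tau$, then $x$ violates the inequality in (5) by at least $c\rho^2$, while $\|v\|\le2\rho$. □

## 3 Hybrid Proximal Algorithm with Reference Points

The algorithm takes as input nonempty compact sets $Q_0\subset Q_1\subset\cdots\subset Y$ of reference points. It runs in *stages* $j=0,1,\dots$. During stage $j$ it stores:

- a tolerance $\tau>0$;
- a finite partition of $Q_j$ into nonempty *cells* $K$ with
$$\omega(\operatorname{diam}K)\le c\tau^2; \tag{6}$$
- a closed convex set $D_K\subset\Omega$, possibly empty, for each cell;
- a list of *anchors* $a_0,\dots,a_\ell\in\Omega$.

The distance to the empty set is $\infty$.

**Algorithm 1**

*Initialization:* Choose $x_0\in\Omega_F$ and open stage $0$. To open stage $j$, set $\tau=1$, $\ell=0$ and $a_0=x_0$, partition $Q_j$ according to (6), and set $D_K=\Omega$ for every cell.

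*Iterative Step* ($n=0,1,\dots$):

(a) Let $U_n:=\bigcup_KD_K$. While $\ell\ge0$ and $\operatorname{dist}(a_\ell,U_n)>2^{j-\ell}$, discard $a_\ell$ and decrease $\ell$ by one. If no anchor remains, open stage $j+1$ and repeat (a).

(b) Choose a cell $K$ that minimizes $\operatorname{dist}(a_\ell,D_K)$. Put $x_n:=P_{D_K}a_\ell$ and choose $q_n\in K$.

(c) Compute $H(x_n)$ and an approximate proximal step $(\tilde x_n,v_n,\eta_n)$ for $g_{q_n}$ at $x_n$. Let $G_n$ be the corresponding set (5).

(d) If $\max\{\|r(x_n)\|,\|x_n-\tilde x_n\|\}>\tau$, make a *null step*: replace $D_K$ by $D_K\cap H(x_n)\cap G_n$. Otherwise make a *serious step*: set $a_{\ell+1}:=x_n$, increase $\ell$ by one, halve $\tau$, and subdivide the cells to restore (6). Each new cell inherits the set of its parent.

*Stopping Rule (optional):* If an accuracy $\varepsilon$ is prescribed, stop at the first serious step entered with $2\tau\le\varepsilon$. By Propositions 2.2(i) and 2.4, $x_n$ is then an $\varepsilon$-solution.

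We analyze the infinite run under the following assumption.

**(Q)** Some $u\in M(\Omega,A)$ minimizes $g_q$ for some $q\in\bigcup_jQ_j$.

**Theorem 3.1** (Well-Posedness and Strong Convergence) *Let $F$ be $C$-convex and positively lower semicontinuous with $\Omega_F\neq\emptyset$, let $A$ be continuous, and let $\sigma\in[0,1)$. Then Algorithm 1 is well defined. Under* (Q), *the sequence $\{x_n\}$ converges strongly to a point of $VO(\Omega,F)\cap VI(\Omega,A)$.*

*Suppose that $VO(\Omega,F)\cap M(\Omega,A)\ne\emptyset$, which for pseudomonotone $A$ means that (1) is solvable. Then* (Q) *holds in each of the following cases.*

(i) *$Y=\mathbb R^m$, and $Q_j$ is the cube $[-2^j,2^j]^{m-1}$ in fixed orthonormal coordinates of $e^\perp$.*

(ii) *$F$ maps bounded subsets of $\Omega_F$ to relatively compact sets, $\mu=0$, and $Q_j$ is the closure of $\{F(x)\mid x\in\Omega_F,\ \|x-x_0\|\le2^j\}$.*

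(iii) *Assumption* (A) *holds, $\mu=0$, and $Q_j=\{F(x_0)\}$.*

After renorming, (i) covers every finite-dimensional $Y$. Case (ii) covers every $Y$ when $\dim X<\infty$ and $F:\Omega\to Y$ is continuous. In case (iii) there is only one cell. Before the proof, we show why the descent constraint of [2] has to be given up.

**Example 3.2** (Failure of Descent) Let $X=\Omega=\mathbb R$, $C=\mathbb R^2_+$, and
$$F(x)=\big((x-1)^2,(x+1)^2\big),\qquad Ax=x+1,\qquad x_0=2.$$
The only solution of (1) is $-1$, whereas $\{x\mid F(x)\preceq_CF(x_0)\}=[0,2]$. No method confined to the initial section can solve this problem. Algorithm 1 converges to $-1$ by Theorem 3.1(i).

*Proof of Theorem 3.1* The argument has seven steps.

**Step 1:** *Existence of iterates.* Finite partitions satisfying (6) exist by compactness. The objects in (b) and (c) exist by Sect. 2. In a newly opened stage we have $a_0\in\Omega=U_n$, so (a) terminates. Within a stage, the sets $U_n$ decrease. They are weakly closed, being finite unions of closed convex sets.

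**Step 2:** *There is a last stage.* Take $u$ and $q$ from (Q), and let $j$ satisfy
$$q\in Q_j,\qquad\|u-x_0\|\le2^j. \tag{7}$$
Suppose that stage $j$ is opened. We claim that, throughout this stage, $u\in D_K$ for the cell $K$ containing $q$.

This holds initially and is preserved by subdivision. At a null step on that cell, (6) and Proposition 2.2(iii) give $g_{q_n}(u)\le\inf g_{q_n}+c\tau^2$. Hence $u\in H(x_n)\cap G_n$ by Propositions 2.3 and 2.4, which proves the claim. It follows that $\operatorname{dist}(a_0,U_n)\le2^j$ throughout, so stage $j+1$ is never opened.

**Step 3:** *Every phase is finite.* A *phase* consists of the iterations of one stage that use the same tolerance $\tau$. Until it ends, the cells stay fixed, the sets $D_K$ decrease, and no anchor is added.

Fix an anchor $a_i$ and a cell $K$. Let $\xi_1,\xi_2,\dots$ be the iterates at the null steps of the phase that use this pair. For $t<t'$, the point $\xi_{t'}$ belongs to the convex set onto which $a_i$ was projected to obtain $\xi_t$. Therefore
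$$\|\xi_{t'}-\xi_t\|^2\le\|\xi_{t'}-a_i\|^2-\|\xi_t-a_i\|^2,\qquad\|\xi_t-a_i\|\le2^{j-i}. \tag{8}$$
Also, $\xi_{t+1}$ satisfies both cuts made at $\xi_t$. By Propositions 2.3 and 2.4,
$$\|\xi_{t+1}-\xi_t\|\ge\frac{c\tau}2,\quad\text{or else}\quad\|r(\xi_t)\|>\tau\ \text{ and }\ \|\xi_{t+1}-\xi_t\|\ge\frac{\lambda(\xi_t)\tau}3. \tag{9}$$
If the sequence $\{\xi_t\}$ were infinite, (8) would make it a Cauchy sequence. The second alternative in (9) would then hold for all large $t$ and force $\lambda(\xi_t)\to0$. This contradicts Proposition 2.3.

There are finitely many pairs $(a_i,K)$, so the phase is finite. In particular, the last stage has infinitely many serious steps.

**Step 4:** *The anchors stabilize.* Let $j$ now denote the last stage, and let $U_\infty$ be the intersection of its sets $U_n$. Write $\ell_n$ for the value of $\ell$ in part (b) of iteration $n$. We show that $\ell_n\to\infty$.

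Suppose that $i:=\liminf_n\ell_n<\infty$. From some iteration on, $\ell_n\ge i$, and so the anchor $a:=a_i$ no longer changes. Whenever $\ell_n=i$ after that time, this value persists up to the next serious step. Hence there is an infinite set $\mathcal N$ of serious steps with $\ell_n=i$ and anchor $a$.

For each $n\in\mathcal N$, the point $x_n$ becomes $a_{i+1}$ and is later discarded. Since the sets $U_n$ decrease,
$$\operatorname{dist}(x_n,U_\infty)>2^{j-i-1}\quad\text{for all }n\in\mathcal N. \tag{10}$$

These points are bounded, so a subsequence converges weakly to some $w$. By weak closedness, $w\in U_\infty$. Since $x_n$ is a point of $U_n$ nearest to $a$, we have $\|x_n-a\|\le\|w-a\|$. Along the subsequence,
$$\|x_n-w\|^2=\|x_n-a\|^2-\|w-a\|^2+2\langle w-x_n,w-a\rangle\le2\langle w-x_n,w-a\rangle\to0.$$
This contradicts (10).

**Step 5:** *Strong convergence.* Consecutive anchors in the list satisfy $\|a_{i+1}-a_i\|\le2^{j-i}$, and $\|x_n-a_{\ell_n}\|\le2^{j-\ell_n}$. Fix $i$. By Step 4, for all large $n$ the anchor $a_i$ is constant and
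$$\|x_n-a_i\|\le\sum_{l\ge i}2^{j-l}=2^{j-i+1}.$$
Thus $\{x_n\}$ is a Cauchy sequence. Let $\bar x\in\Omega$ be its limit.

**Step 6:** *Optimality of the limit.* Along the serious steps, $\tau\to0$. Hence $r(x_n)\to0$ along these steps, and $\bar x\in VI(\Omega,A)$. Along the same steps $\tilde x_n\to\bar x$, and Proposition 2.4 gives $v_n\to0$ and $\eta_n\to0$. Pass to a subsequence with $q_n\to\bar q\in Q_j$. By (2) and (4), every $x\in\Omega_F$ satisfies
$$g_{\bar q}(\tilde x_n)\le g_{\bar q}(x)+2\beta\|q_n-\bar q\|+\|v_n\|\,\|x-\tilde x_n\|+\eta_n.$$
By lower semicontinuity, $\bar x$ minimizes $g_{\bar q}$. So $\bar x\in VO(\Omega,F)$ by Proposition 2.2(i).

**Step 7:** *Verification of* (Q). Take $u\in VO(\Omega,F)\cap M(\Omega,A)$. In case (i), apply Proposition 2.2(ii) and let $q$ be the orthogonal projection of $F(u)-\mu z$ onto $e^\perp$. Note that
$$\|q\|\le\|F(u)\|+\beta. \tag{11}$$
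In case (ii), take $q=F(u)$.

In case (iii), take $q=F(x_0)$. Then $g_q(x)\le0$ exactly when $x\in\Omega$ and $F(x)\preceq_CF(x_0)$. For such $x$, (A) gives $g_q(u)\le g_q(x)$. For all other $x$, we have $g_q(u)\le g_q(x_0)=0<g_q(x)$. Hence $u$ minimizes $g_q$. □

**Remark 3.3** (Cost of an Iteration) An iteration uses one line search and one approximate proximal step. It also needs projections onto the sets $D_K$, each of which is the intersection of $\Omega$ with finitely many half-spaces. These are convex problems that involve neither $A$ nor $F$. The bounds below count neither their cost nor the storage of the cuts.

## 4 Optimal Complexity for Finitely Many Objectives

**Theorem 4.1** (Upper Bound) *Let $A$ be $k$-Lipschitz continuous, let $u\in VO(\Omega,F)\cap M(\Omega,A)$, and let $0<\varepsilon\le1$.*

(I) *In case* (i) *of Theorem 3.1, take $\mu=1$, and use as cells the largest dyadic subcubes permitted by (6), with common faces assigned to one cell. If $R\ge\max\{1,\|u-x_0\|,\|F(u)\|\}$, then the stopping rule returns an $\varepsilon$-solution within*
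$$\Gamma\,(R/\varepsilon)^{m+1}$$
*iterations. The constant $\Gamma$ depends only on $m,\beta,k,\sigma$.*

(II) *In case* (iii), *if $R\ge\max\{1,\|u-x_0\|\}$, then it does so within $\Gamma(R/\varepsilon)^2$ iterations, where $\Gamma$ depends only on $k,\sigma$.*

*The number of evaluations of $A$ per iteration is bounded in terms of $k$.*

*Proof* The last assertion follows from Proposition 2.3. Put $\kappa=\min\{c/2,1/(12k)\}$. Consider the phase of stage $j$ with $\tau=2^{-s}$, and let $N_{j,s}$ be its number of cells. Its anchors have indices $i\le s$.

By (9), $\|\xi_{t+1}-\xi_t\|\ge\kappa2^{-s}$. By (8), a pair $(a_i,K)$ therefore accounts for at most $1+\kappa^{-2}4^{j-i+s}$ null steps. The length of the phase is at most
$$1+N_{j,s}\sum_{i=0}^s\big(1+\kappa^{-2}4^{j-i+s}\big)\le4\kappa^{-2}4^{j+s}N_{j,s}. \tag{12}$$

In (I), condition (6) reads $\operatorname{diam}K\le\sqrt{2c}\,2^{-s}$. Hence $N_{j,s}\le\Gamma_12^{(j+s)(m-1)}$, with $\Gamma_1$ depending only on $m$ and $\sigma$. Let $j^*$ and $s^*$ be the least integers with $2^{j^*}\ge R+\beta$ and $2^{1-s^*}\le\varepsilon$. By (7) and (11), only stages $j\le j^*$ are opened. Only phases with $s\le s^*$ occur before the stopping rule applies. Summing (12) gives a constant multiple of $2^{(j^*+s^*)(m+1)}$. Since $2^{j^*}\le2(1+\beta)R$ and $2^{s^*}\le4/\varepsilon$, this proves (I).

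For (II), use $N_{j,s}=1$ and the least $j^*$ with $2^{j^*}\ge R$. □

The smoothing matters here. With $\mu=0$, the cells would need diameter of order $\tau^2$, and the same count would give the exponent $2m$. A similar quadratic gain underlies Dudley's approximation of convex bodies [18].

We now show that the exponent $m+1$ cannot be lowered. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [19]. It builds about $\varepsilon^{-(m-1)}$ candidate solutions, each of which takes about $\varepsilon^{-2}$ evaluations to rule out.

**Theorem 4.2** (Matching Lower Bound) *Fix $m\ge1$, a closed, convex, pointed cone $C\subset\mathbb R^m$, and $e\in\operatorname{int}C$. There are constants $\gamma,\varepsilon_0,R_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0]$ there exist a separable Hilbert space $X$, a closed convex set $\Omega\ni0$, and a continuous linear map $F:X\to\mathbb R^m$ with the following property.*

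*Consider any deterministic method that knows $\Omega$ and $F$, evaluates $A$ at no more than $\gamma\varepsilon^{-(m+1)}$ adaptively chosen points of $\Omega$, and returns a point of $\Omega$. Then there is a monotone $1$-Lipschitz operator $A$ such that (1) has a solution $u$ with $\max\{\|u\|,\|F(u)\|\}\le R_0$, but the returned point is not an $\varepsilon$-solution.*

The norm of $F$ depends on $\varepsilon$; it does not enter the bound of Theorem 4.1.

*Proof* Put $\nu=7^m$, $\delta=5\nu\varepsilon$ and $L=\lfloor\delta^{-2}\rfloor$, with $\varepsilon_0$ so small that $\delta\le1$.

**Step 1:** *The objective.* Let $z_1,\dots,z_N$ be a maximal subset of $B$ with mutual distances at least $\delta$. The balls of radius $\delta$ around these points cover $B$. Since $C$ is closed and pointed, $B$ has dimension $m-1$. Hence $N\ge\gamma_1\delta^{-(m-1)}$ for some $\gamma_1=\gamma_1(C,e)>0$. Define
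$$X=\mathbb R^N\times\ell^2,\qquad\Sigma=\Big\{t\in\mathbb R^N_+\Bigm|\sum_it_i\le\delta\Big\},\qquad\Omega=\Sigma\times\ell^2,$$
$$F(t,y)=\frac1\delta\sum_it_ih_i,\qquad h_i=-z_i+\big(\tfrac12\|z_i\|^2-2\delta^2\big)e.$$
For $z\in B$,
$$\langle h_i,z\rangle=\tfrac12\|z-z_i\|^2-\tfrac12\|z\|^2-2\delta^2. \tag{13}$$

We claim that, whatever $A$ is, every $\varepsilon$-solution $(t,y)$ satisfies
$$\max_it_i\ge4\varepsilon. \tag{14}$$
By linear scalarization, there is $z\in B$ such that the minimizer $t'\in\Sigma$ of
$$\delta^{-1}\sum_it_i'\langle h_i,z\rangle+\tfrac12\|t'-t\|^2$$
satisfies $\|t'-t\|\le\varepsilon\le\delta$. The partial derivatives at $t'$ are $d_i=\delta^{-1}\langle h_i,z\rangle+t_i'-t_i$. Choose $i_0$ with $\|z-z_{i_0}\|\le\delta$. By (13), $d_{i_0}<0$, so $\sum_it_i'=\delta$.

If $t_i'>0$, optimality gives $d_i\le d_{i_0}$, and (13) then gives $\|z-z_i\|^2\le5\delta^2$. The open balls of radius $\delta/2$ around these $z_i$ are disjoint and lie in a ball of radius $7\delta/2$. So at most $\nu$ coordinates of $t'$ are positive. One of them is at least $\delta/\nu=5\varepsilon$, which proves (14).

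**Step 2:** *The operators.* Let $f_1,\dots,f_N$ be the standard basis of $\mathbb R^N$. Take orthonormal vectors $w_{i,l}\in\ell^2$ for $1\le i\le N$ and $1\le l\le L$, and put $w_{i,L+1}=0$. For $x=(t,y)\in\Omega$ and $1\le l\le L+1$, define
$$b_{i,l}=t_i-\varepsilon-\langle y,w_{i,l}\rangle,\qquad S_{i,l}=\max\{0,b_{i,1},\dots,b_{i,l}\},\qquad\pi_{i,l}=S_{i,l}-S_{i,l-1},$$
with $S_{i,0}=0$. Set
$$\bar Ax=\frac12\sum_{i=1}^N\sum_{l=1}^{L+1}\pi_{i,l}\,(f_i,-w_{i,l}).$$
Given an index $i^*$, let $A$ be the same sum with the term $(i,l)=(i^*,L+1)$ omitted.

We show that $A$ is monotone and $1$-Lipschitz. The numbers $\pi_{i,l}$ and $S_{i,l}-b_{i,l}$ are nonnegative, and their product is zero. Let $\Delta$ denote the difference between the values at two points of $\Omega$. Then $\Delta\pi_{i,l}\,\Delta b_{i,l}\ge\Delta\pi_{i,l}\,\Delta S_{i,l}$. Summing over the terms of $A$ and using $S_{i,l}=\sum_{l'\le l}\pi_{i,l'}$, we obtain
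$$\begin{aligned}
\langle\Delta A,\Delta x\rangle&=\frac12\sum_{i,l}\Delta\pi_{i,l}\,\Delta b_{i,l}\ \ge\ \frac12\sum_{i,l}\Delta\pi_{i,l}\,\Delta S_{i,l}\\
&=\frac14\sum_i\Big[\Big(\sum_l\Delta\pi_{i,l}\Big)^2+\sum_l(\Delta\pi_{i,l})^2\Big]\ \ge\ \|\Delta A\|^2.
\end{aligned}$$
This gives both properties.

At $u=(\delta f_{i^*},\ \delta\sum_{l\le L}w_{i^*,l})$, every $b_{i,l}$ occurring in $A$ equals $-\varepsilon$. Thus $Au=0$. By (13), $u$ minimizes $\langle F(\cdot),z_{i^*}\rangle$ on $\Omega$, so $u$ solves (1). Moreover, $\|u\|^2\le2$ and $F(u)=h_{i^*}$. Both norms are therefore bounded by a constant $R_0=R_0(C,e)$.

**Step 3:** *No point $x$ with $Ax=\bar Ax$ is an $\varepsilon$-solution.* The $\mathbb R^N$-component of $\bar Ax$ is the vector $a\ge0$ with $a_i=\frac12S_{i,L+1}\ge\frac12(t_i-\varepsilon)$. The positive part of $t-a$ lies in $\Sigma$, so it equals $P_\Sigma(t-a)$. Hence the $i$th coordinate of $r(x)$ is $\min\{t_i,a_i\}$. If (14) holds, one of these coordinates is at least $3\varepsilon/2$.

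**Step 4:** *The resisting oracle.* Treat the returned point as one more query. Call an index $i$ *active* at a query $(t,y)$ if $t_i>\varepsilon$. At most $5\nu$ indices are active at any query.

We choose the vectors while the method runs. When $i$ is active for the $l$th time, with $l\le L$, choose a unit vector $w_{i,l}$ orthogonal to all vectors already chosen and to the $\ell^2$-components of all queries so far, including the present one. After the last query, choose the remaining vectors by the same rule.

At any query, $b_{i,l}=t_i-\varepsilon$ if $l=L+1$ or if $w_{i,l}$ was not chosen before that query. There are three cases for an index $i$.

- If $i$ is inactive, all these $b_{i,l}$ are nonpositive, so the corresponding $\pi_{i,l}$ vanish.
- If $i$ is active for the $l$th time, with $l\le L$, then $b_{i,l}=\dots=b_{i,L+1}$, so $\pi_{i,l'}=0$ for $l'>l$.
- Otherwise all the vectors $w_{i,l}$ have already been chosen.

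Thus $\bar Ax$ does not depend on the later choices, and we give it as the answer. The first two cases also show that $\pi_{i,L+1}=0$ at every query if $i$ is active at most $L$ times in total.

We have $N(L+1)\ge\gamma_1(5\nu\varepsilon)^{-(m+1)}$. Choose $\gamma>0$ with $10\nu\gamma<\gamma_1(5\nu)^{-(m+1)}$, and decrease $\varepsilon_0$ so that $\gamma\varepsilon_0^{-(m+1)}\ge1$. There are then at most $2\gamma\varepsilon^{-(m+1)}$ queries, and fewer than $N(L+1)$ activations. So some index $i^*$ is active at most $L$ times.

The operator $A$ belonging to $i^*$ agrees with $\bar A$ at all queries. Run on $A$, the method therefore makes the same queries and returns the same point. By Step 3, this point is not an $\varepsilon$-solution. □

## 5 Infinite-Dimensional Objective Spaces

For general $Y$, Theorem 3.1 needs countably many compact sets of reference points that satisfy (Q). We show that solvability alone cannot replace this information. Coding trees by convex sets is a familiar device of descriptive set theory; compare Kaufman's work on norm-attaining functionals [20].

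Let $\mathcal S$ be the set of finite sequences of natural numbers. A *tree* is a nonempty subset of $\mathcal S$ that is closed under taking initial segments. The trees form a closed subset $\mathrm{Tr}$ of $\{0,1\}^{\mathcal S}$. The set of trees with an infinite branch is not Borel [21, Theorem 27.1].

Take $X=Y=\ell^2(\mathcal S)$, with standard basis $\{f_s\}$. Let $\Omega$ be the closed unit ball, let $F$ be the identity, and let
$$C=\{y\mid-y_\emptyset\ge\|y\|/\sqrt2\}.$$
These data satisfy our standing assumptions. Since $F$ is continuous and linear, they also satisfy assumption (B) of [2].

**Theorem 5.1** (Joint Solvability Does Not Suffice in General) *There are monotone $1$-Lipschitz operators $A_T:\Omega\to X$, $T\in\mathrm{Tr}$, such that $(T,x)\mapsto A_Tx$ is Borel and the following holds. There is no sequence of Borel maps $x_n:\mathrm{Tr}\to X$ for which $x_n(T)$ converges weakly to a point of $VO(\Omega,F)\cap VI(\Omega,A_T)$ whenever this set is nonempty.*

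The theorem rules out every method whose queries and iterates are Borel functions of the operator values received so far.

*Proof* For a finite or infinite sequence $s$, let $u_s=\sum_{s'}2^{-(|s'|+1)/2}f_{s'}$, where $s'$ runs over the finite initial segments of $s$ and $|s'|$ is the length. Put
$$E_T=\overline{\operatorname{conv}}\{u_s\mid s\in T\}\subset\Omega,\qquad A_T=I-P_{E_T}.$$
The operator $A_T$ is the gradient of $\frac12\operatorname{dist}(\cdot,E_T)^2$. It is monotone and $1$-Lipschitz, and $VI(\Omega,A_T)=E_T$. Take finite trees $T_n$ increasing to $\mathcal S$. The continuous maps $(T,x)\mapsto P_{E_{T\cap T_n}}x$ converge pointwise to $P_{E_T}x$, which proves the Borel property.

The cone $C$ is self-dual. By linear scalarization, $VO(\Omega,F)$ consists of the unit vectors with $x_\emptyset\ge1/\sqrt2$. Every $x\in E_T$ has $x_\emptyset=1/\sqrt2$. So the solutions of (1) are exactly the unit vectors in $E_T$. If $T$ has an infinite branch $\zeta$, then $u_\zeta$ is such a vector.

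Conversely, every $x\in E_T$ is nonnegative and supported on $T$. It also satisfies $x_{s'}\le x_s$ when $s'$ extends $s$, and $\sum_{|s|=i}x_s\le2^{-(i+1)/2}$ for each $i$. Indeed, these conditions define a closed convex set containing the generators of $E_T$. If $\|x\|=1$, then
$$1=\sum_{i\ge0}\sum_{|s|=i}x_s^2\le\sum_{i\ge0}\Big(\sum_{|s|=i}x_s\Big)^2\le\sum_{i\ge0}2^{-(i+1)}=1.$$
Equality forces exactly one positive coordinate of each length. Hence the support of $x$ is an infinite branch of $T$.

Suppose that maps $x_n$ as in the statement exist. Put
$$W(T)=\{s\in T\mid\liminf_n\langle x_n(T),f_s\rangle>0\}.$$
Let $\mathcal B$ be the set of trees $T$ such that $\emptyset\in W(T)$ and every member of $W(T)$ has a one-term extension in $W(T)$. This set is Borel, and every tree in it has an infinite branch.

Conversely, if $T$ has an infinite branch, then $x_n(T)$ converges weakly to a solution. The support of that solution is $W(T)$, so $T\in\mathcal B$. The trees with an infinite branch thus form a Borel set, a contradiction. □
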